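# The error exponent of the score statistic in feature ranking with Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Features in multi-label classification can be ranked by score statistics computed in an Ising model. Teisseyre (2016) proved that the statistic of a relevant feature is large with high probability. We determine the exponential rate of the failure probability. Let $D$ be the smallest Kullback–Leibler divergence of a model without the feature from the true model. Let $\kappa$ be the number of tested coefficients plus the sum of the squared leverages of the design. If the conditional variances of the label are bounded below and $D/\kappa\to\infty$, then the statistic is at least of order $D$ with high probability, and it falls below a level $o(D)$ with probability at most $e^{-(1-o(1))D}$. The bound is non-asymptotic, holds for every design of full rank and covers feature-dependent interactions. No valid test has a larger exponent, and the condition $D/\kappa\to\infty$ cannot be dropped. For $n$ observations with comparable leverages and $K$ labels, $\kappa$ is of order $1+K^2/n$.

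## 1. Introduction

In multi-label classification an object carries $K$ binary labels, and many of the available features may be irrelevant to all of them. Feature ranking orders the features so that the weak ones can be discarded before a classifier is trained. Teisseyre [1] proposed a ranking based on the Ising model. Each label is regressed on the other labels, and a candidate feature is assessed by Rao's score statistic [2]. No model has to be refitted when a feature is added, so the method is fast.

The method is justified by Theorem 1 of [1]. Suppose that a feature has coefficient $a\neq0$, and treat the remaining constants as fixed. The theorem says that the statistic exceeds a multiple of $na^2/K^3$ with probability at least $1-K\exp(-cna^2/K^2)$. This is informative only when $n$ is at least of order $K^2\log K/a^2$. We look for a bound with the following properties.

- Its exponent should be optimal for each design and each parameter, including the leading constant.
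- The other labels should enter only through a quantity that really affects the statistic.
- It should not require bounded features or a well-conditioned design.
- It should cover the multivariate statistic used in [1] for feature-dependent interactions.

Theorem 1 below gives such a bound. Theorem 2 shows that its exponent is optimal, and Theorem 3 shows that its condition on the labels is needed. Proposition 1 is a simpler bound with numerical constants, which implies the theorem of [1] for all values of the parameters.

Section 2 reviews earlier results. Section 3 states and discusses the new ones, and Section 4 lists open questions. All proofs are in the Appendix.

## 2. Related work

The first group of results concerns models of fixed dimension. The exponential rate of the type II error was introduced as a criterion by Hodges and Lehmann [3]. Likelihood ratio tests and some other tests attain the optimal rate, which is a minimal Kullback–Leibler divergence [4–6]. These are limit theorems for repeated sampling from a fixed alternative. Our exponent is the finite-sample form of that rate.

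The second group allows the dimension to grow. Sure screening has been proved for marginal likelihoods, conditional likelihoods and score tests [7–9], with exponents determined up to constants. Finite-sample bounds for logistic maximum likelihood are given in [10–12]. Profile likelihood expansions, which rest on a local quadratic approximation, are given in [13]. The paper [14] finds the null limit of the likelihood ratio for Gaussian designs of proportional dimension. These works do not identify the error exponent of the score statistic.

Apart from [1], the closest result is that of Chardon, Pathak and Zhivotovskiy [15]. For every design with $d$ columns, the maximized log-likelihood exceeds its value at the true parameter by more than $d\log(en/d)+s$ with probability at most $e^{-s}$. As we explain in Section 3.5, this yields the exponent $D$ when $D\gg K\log(en/K)$. We need only $D\gg\kappa$. For $K=\sqrt n$ and comparable leverages, these conditions read $D\gg\sqrt n\log n$ and $D\gg1$.

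Several ideas in the proofs come from elsewhere. Computing a probability from the relative entropy of the conditioned law goes back to [18, 19]. Reducing a nonlinear large deviation problem to a set of low complexity is the theme of [20]. Our Lemma 5 is a Euclidean relative of the counting of low-weight codewords by sampling coordinates [21]. It uses a frame partition theorem [22, 23] that follows from the solution of the Kadison–Singer problem [24]. The example in Theorem 3 is an instance of incidental parameter bias [16], for which the scale $K^2/n$ is familiar from stratified models [17].

## 3. The score statistic in the Ising model

### 3.1. Model and notation

Fix a label $y_k$ and a feature $x_j$, and assume $K\ge2$. In the Ising model with constant interactions,
$$\log\frac{P(y_k=1\mid x_j,\mathbf y_{-k})}{P(y_k=0\mid x_j,\mathbf y_{-k})}=\sum_{l\ne k}\beta_{k,l}y_l+ax_j .$$
With feature-dependent interactions, the products $x_jy_l$, $l\ne k$, are further regressors. In both cases we have a logistic model with an $n\times(K-1+r)$ design matrix $\mathbf Z$, whose last $r$ columns are tested. Here $r=1$ or $r=K$, although our proofs allow any $r\ge1$. We assume that $\mathbf Z$ has full column rank. All probabilities are conditional on $\mathbf Z$.

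Let $V\subset\mathbb R^n$ be the column space of $\mathbf Z$, and let $V_0$ be the span of its first $K-1$ columns. Put $\sigma(z)=1/(1+e^{-z})$, applied coordinatewise to vectors. The observed values $Y_1,\dots,Y_n$ of $y_k$ are independent, with
$$P(Y_i=1)=p_i=\sigma(\eta_i),\qquad \eta=\mathbf Z\theta\in V .$$
For $\zeta\in V$ define
$$\|f\|_\zeta^2=\sum_i\sigma'(\zeta_i)f_i^2,\qquad \mathcal U(\zeta)=\max_{f\in V\setminus\{0\}}\frac{\langle f,Y-\sigma(\zeta)\rangle^2}{\|f\|_\zeta^2}.$$
Thus $\mathcal U=\mathbf s^T\mathbf I^{-1}\mathbf s$, where $\mathbf s$ is the gradient of the log-likelihood and $\mathbf I$ is the information matrix.

Let $\hat\zeta$ maximize the likelihood over $V_0$. The score statistic is $u=\mathcal U(\hat\zeta)$. The first $K-1$ coordinates of $\mathbf s$ vanish at $\hat\zeta$. So, by the Schur complement formula, $u$ is the statistic $u_k(x_j)$ of [1] when $r=1$, and the statistic $U_k(x_j)$ when $r=K$. If $\hat\zeta$ does not exist, we set $u=\inf_{V_0}\mathcal U$. In all cases $u\ge\inf_{V_0}\mathcal U$.

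### 3.2. Lower bound for the score statistic

Let $\mathrm{kl}(q,p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. Let $h_1,\dots,h_n$ be the leverages, that is, the diagonal entries of $\mathbf Z(\mathbf Z^T\mathbf Z)^{-1}\mathbf Z^T$. Define
$$D=\inf_{\zeta\in V_0}\sum_i\mathrm{kl}(\sigma(\zeta_i),p_i),\qquad \kappa=r+\sum_ih_i^2,$$
$$v=\min_ip_i(1-p_i),\qquad b=2+\log(1/v).$$

**Theorem 1.** *There is a constant $C$, depending only on a lower bound for $v$, such that for every design, every $\theta$ and every $t\ge0$,*
$$P(u\le t)\le\exp\Big(-D+\sqrt{bDt}+C\,D^{9/10}\kappa^{1/10}\Big).$$

Let us interpret these quantities. The divergence $D$ measures how well the other labels can imitate the feature. It is positive exactly when a tested coefficient is nonzero. The number $\kappa$ is the cost of estimation. The leverages lie in $[0,1]$ and sum to $K-1+r$, so $\kappa\le3K$ for both Ising models. If all leverages are of order $K/n$, then $\kappa$ is of order $r+K^2/n$.

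Suppose that $v$ is bounded below and $D/\kappa\to\infty$. Theorem 1 then shows that $u\ge(1-o(1))D/b$ with probability tending to one. For $t=o(D)$ it gives
$$P(u\le t)\le e^{-(1-o(1))D}. \tag{1}$$
The importance $\sum_ku_k(x_j)$ used in [1] is at least as large as each of its terms, so it obeys the same bounds.

### 3.3. Optimality of the bound

For $\zeta\in V_0$, let $Q_\zeta$ be the law of $Y$ with linear predictor $\zeta$.

**Theorem 2.** *(a) If an event $\mathcal A$ satisfies $Q_\zeta(\mathcal A)\ge1/2$ for all $\zeta\in V_0$, then*
$$P(\mathcal A)\ge\tfrac14\exp\big(-D-2\sqrt{bD}\big). \tag{2}$$

*(b) Let $r=1$, and suppose that the infimum defining $D$ is attained at $\zeta^*$. There is a constant $C_*$, depending only on lower bounds for $v$ and $v^*=\min_i\sigma'(\zeta_i^*)$, such that (2) holds for $\mathcal A=\{u\le t\}$ whenever $\min(D,t)\ge C_*\kappa$.*

Part (a) is the classical change of measure argument. It applies to the acceptance region of any test of level at most $1/2$, so no such test improves on the exponent in (1). Part (b) concerns the score statistic itself. If $v$ and $v^*$ are bounded below and $C_*\kappa\le t=o(D)$, then Theorems 1 and 2 together give
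$$\log P(u\le t)=-(1+o(1))D .$$

The next result shows that a large $D$ is not enough when $\kappa$ is equally large.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $m=2^l-1$, and let $\nu$ be an integer with $C\log(2m)\le\nu\le m$. Put $K=2m+1$, $n=3m\nu$ and $r=1$. Then there are a design with entries in $\{0,1\}$ and a parameter for which*
$$v\ge c,\quad \lambda_{\min}(\mathbf Z^T\mathbf Z/n)\ge c,\quad cK/n\le|a|\le CK/n,\quad D\ge c\kappa\ge cK^2/n,$$
*and nevertheless $P(u\le C)\ge3/4$.*

Taking $m/\nu\to\infty$ makes $D$ tend to infinity, while the statistic stays bounded with probability at least $3/4$.

### 3.4. Bounds in terms of the coefficient

Here $r=1$. As in [1], let $L\ge1$ bound the absolute values of the feature, let $\Lambda=\lambda_{\min}(\mathbf Z^T\mathbf Z/n)$ and let $H\ge\max(1,|a|)$. Theorem 1 of [1] states that $P(u\ge t_0)\ge1-Ke^{-X_0}$, where
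$$t_0=\frac{C_0na^2}{H^4},\qquad X_0=\frac{C_0n(K+L^2)a^2}{2H^2},\qquad C_0=\frac{\Lambda^2v^2}{4e^6L^2(K+L)^3}.$$

**Proposition 1.** *Let $\Delta=nv\Lambda\min\{a^2,(K+L^2)^{-1}\}$. Then $D\ge\Delta/4$ and*
$$P(u\ge\Delta/16)\ge1-5^Ke^{-\Delta/134}.$$

To compare the two statements, note that $\Lambda\le1$ because the label columns are binary. Also $v\le1/4$, $K+L^2\le L(K+L)$ and $\Delta\ge nv\Lambda a^2/(H^2(K+L^2))$. Hence
$$t_0\le\frac{\Delta}{16e^6K^2},\qquad X_0\le\frac{\Delta}{32e^6K}.$$
The bound of [1] is nontrivial only if $X_0>\log2$. In that case $\Delta>8900K$, and so $5^Ke^{-\Delta/134}\le e^{-\Delta/140}\le e^{-X_0}$. Thus Proposition 1 implies that bound. It gains a factor of at least $K^2$ in the threshold and at least $K$ in the exponent.

Proposition 1 still needs $na^2$ to be at least of order $K$. Theorem 1 removes this restriction.

**Corollary 1.** *Let $a_*=\min(|a|,K^{-1/2})$. There are $c,C>0$, depending only on $L$ and on lower bounds for $v$ and $\Lambda$, such that $n\ge C(a_*^{-2}+K/a_*)$ implies*
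$$P(u\ge cna_*^2)\ge1-\exp(-cna_*^2).$$

For a weak feature, with $|a|\le K^{-1/2}$, the required sample size therefore falls from $K^2\log K/a^2$ to $1/a^2+K/|a|$. Theorem 3 with $\sqrt K\le\nu=o(m)$ shows that the second term is needed.

### 3.5. Why squared leverages?

There is a short route to a version of (1). Suppose that $\zeta\in V_0$ and $\mathcal U(\zeta)\le t\le D/b$. The log-likelihood ratio of $\zeta$ to $\eta$ equals
$$\sum_i\mathrm{kl}(\sigma(\zeta_i),p_i)+\langle\zeta-\eta,Y-\sigma(\zeta)\rangle .$$
By Lemma 1(ii) below, this is at least $D-\sqrt{bDt}$. The bound of [15] quoted in Section 2 then gives Theorem 1 with the last term replaced by $d\log(en/d)$, where $d=\dim V$. This is useful when $d$ is small, but it charges for the noise in all $d$ directions.

To first order, noise in the directions of $V_0$ only moves the fit inside the null model, which does not help to hide the feature. Its $i$-th coordinate has size $\sqrt{h_i}$. What remains is the second-order effect, whose squared norm is of order $\sum_ih_i^2$.

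To use this idea on an event of probability $e^{-D}$, we condition on the event and subtract a one-step estimate of the noise under the conditioned law. The main difficulty is that the fitted predictor may be arbitrarily large on a random set of observations, where no Taylor expansion is available. Lemma 5 shows that this set can be described, accurately enough, with little entropy.

## 4. Conclusions and future work

The score statistic detects a relevant feature with the optimal error exponent once the divergence $D$ dominates $\kappa$. This holds for both versions of the Ising model and for arbitrary designs. When $D$ is only of order $\kappa$, the statistic can miss the feature.

We do not claim that the power $1/10$ or the factor $1/b$ is optimal. It would be interesting to find the exact rate for thresholds $t$ proportional to $D$, and the best dependence of $C$ on $v$. Like [1], we assume that the logistic model is correctly specified, and the misspecified case remains to be studied.

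## Appendix A

### A.1. Auxiliary facts

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on a lower bound for $v$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathcal H$ for Shannon entropy, and $1_Sf$ for the vector $f$ with its coordinates outside $S$ set to zero. The orthogonal projection onto $V$ is $\Pi$. The leverages of a subspace $U$ are
$$h_i(U)=\max\{f_i^2:f\in U,\ \|f\|\le1\},$$
and they sum to $\dim U$.

Put $w_i=\sigma'(\eta_i)$ and $B=\log(1/v)$. Let $[z]_\lambda$ be the point of $[-\lambda,\lambda]$ nearest to $z$. Define
$$\phi_i(z)=\mathrm{kl}(\sigma(\eta_i+z),p_i)=\int_0^zs\,\sigma'(\eta_i+s)\,ds,$$
$$\Phi(g)=\sum_i\phi_i(g_i),\qquad N(g)=\sum_i\min(g_i^2,1).$$
Then $D=\inf_{\zeta\in V_0}\Phi(\zeta-\eta)$. Since $\sigma'(z)\le e^{-|z|}$, we have $|\eta_i|\le B$. Since $|\sigma''|\le\sigma'$, we have the self-concordance bound used in [10]:
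$$e^{-|z|}\le\sigma'(s+z)/\sigma'(s)\le e^{|z|}. \tag{A.1}$$

Apart from Lemma 3(iii), the lemmas below do not involve $V_0$. They hold for any nonzero subspace $V$, any $\eta\in V$ and any $\kappa\ge\max\{1,\sum_ih_i(V)^2\}$.

**Lemma 1.**

(i) $\frac14w_i\min(z^2,1)\le\phi_i(z)\le C\min(z^2,1)$.

(ii) $z^2\sigma'(\eta_i+z)\le b\,\phi_i(z)$.

(iii) *The function $\sqrt\Phi$ is Lipschitz with constant $\sqrt b/4$.*

*Proof.* (i) For $|z|\le1$, (A.1) gives $\phi_i(z)\ge w_iz^2\int_0^1se^{-s}ds\ge w_iz^2/4$. The function $\phi_i$ increases as $z$ moves away from zero, so the lower bound holds for all $z$. For the upper bound, $\phi_i(z)\le z^2/8$ and $\phi_i(z)\le e^B\int_0^\infty se^{-s}ds$.

(ii) The derivative of the left side is $\phi_i'(z)[2-z\tanh((\eta_i+z)/2)]$. The bracket exceeds $2$ only if $z$ and $\eta_i+z$ have opposite signs, and then $|z|\le B$. So it is always at most $b$. Since $\phi_i'(z)$ has the sign of $z$, integration from $0$ to $z$ proves the claim.

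(iii) By (ii) and $\sigma'\le1/4$, we have $\|\nabla\Phi\|^2\le b\Phi/4$. ∎

**Lemma 2.** *Fix a coordinate and omit its index. Let $\lambda\ge1$, $g,\delta\in\mathbb R$, $y\in\{0,1\}$ and $m\in[0,1]$. Put $\bar g=[g]_\lambda$, $\mu=\min(g^2,1)$, $\zeta=\eta+g+\delta$ and $R=y-m-w\delta$. Then*
$$g(\sigma(\zeta)-y)\ge\phi(g)-\mathrm{kl}(m,p)-\bar gR-C\big[\mu/\lambda+\delta^4+\lambda(|\delta|\mu+\delta^2\sqrt\mu)\big], \tag{A.2}$$
$$g^2\sigma'(\zeta)\le b\,\phi(g)+C(|\delta|\mu+\delta^4). \tag{A.3}$$

*Proof.* We first show that
$$(g-\bar g)(\sigma(\zeta)-y)\ge-C(\mu/\lambda+\delta^4). \tag{A.4}$$
This is trivial for $|g|\le\lambda$. By symmetry we may assume $s=g-\lambda>0$, so that $\mu=1$. The left side is at least
$$-s(1-\sigma(\zeta))\ge-s\min(1,e^{B+|\delta|-\lambda-s}).$$
For $|\delta|\le1$ this is at least $-Ce^{-\lambda}$. For $|\delta|>1$ it is at least $-(B+|\delta|+1)\ge-C\delta^4$. This proves (A.4).

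Next, multiply the following identity by $\bar g$:
$$\sigma(\zeta)-y=[\sigma(\eta+\bar g)-m]+[\sigma(\eta+g)-\sigma(\eta+\bar g)]+[\sigma(\zeta)-\sigma(\eta+g)-w\delta]-R .$$
The convex function $\mathrm{kl}(\cdot,p)$ has derivative $\bar g$ at $\sigma(\eta+\bar g)$. So the first bracket contributes at least $\phi(\bar g)-\mathrm{kl}(m,p)$. Moreover,
$$\phi(g)-\phi(\bar g)\le\mu e^B\int_\lambda^\infty se^{-s}ds\le C\mu/\lambda .$$
The second bracket contributes a nonnegative amount. The third bracket has absolute value at most
$$|\sigma'(\eta+g)-w||\delta|+\delta^2\le\sqrt\mu\,|\delta|+\delta^2,$$
and $|\bar g|\le\lambda\sqrt\mu$. Adding (A.4) gives (A.2).

If $|\delta|\le1$, then (A.1) and Lemma 1(ii) give $g^2\sigma'(\zeta)\le(1+2|\delta|)b\phi(g)$, and (A.3) follows from Lemma 1(i). If $|\delta|>1$, then $g^2\sigma'(\zeta)\le2\zeta^2\sigma'(\zeta)+2(B+|\delta|)^2\le C\delta^4$. ∎

Now fix a nonempty event $\mathcal E\subset\{0,1\}^n$, and let $E$ denote expectation **conditional on $\mathcal E$**. Let the columns of $O$ be an orthonormal basis of $V$. Put $W=\mathrm{diag}(w_i)$ and $\Gamma=O(O^TWO)^{-1}O^T$. Define
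$$m_i=E[Y_i\mid Y_1,\dots,Y_{i-1}],\qquad \xi=Y-m,\qquad \delta=\Gamma\xi,\qquad R=\xi-W\delta .$$
Then $\delta\in V$ and $R\perp V$.

**Lemma 3.**

(i) $E\sum_i\mathrm{kl}(m_i,p_i)=\log(1/P(\mathcal E))$.

(ii) $E\sum_i\delta_i^4\le C\kappa$.

(iii) $E\,\mathrm{dist}(\delta,V_0)^2\le Cr$.

(iv) *Let $s$ be a function of $Y$, and assign an orthogonal projection $\Pi_s$ to each of its values. Then*
$$E\|\Pi_sR\|^2\le C\big[\mathcal H(s)+E\,\mathrm{tr}(\Pi_s(I-\Pi))\big].$$

*Proof.* Both sides of (i) equal the relative entropy of $P(\cdot\mid\mathcal E)$ with respect to $P$, the left side by the chain rule.

Under the conditioned law the $\xi_i$ are martingale differences with conditional range at most $1$. By Hoeffding's lemma, for every fixed $f$,
$$E\,e^{\langle f,\xi\rangle}\le e^{\|f\|^2/8}. \tag{A.5}$$
Hence $E\langle f,\xi\rangle^2\le\|f\|^2/4$ and $E\langle f,\xi\rangle^4\le C\|f\|^4$. We have $\|\Gamma\|\le1/v$, and the $i$-th row of $\Gamma$ has norm at most $\sqrt{h_i}/v$. This proves (ii). If $\Pi_0$ projects onto $V_0$, then $(\Pi-\Pi_0)\Gamma$ has rank at most $r$ and norm at most $1/v$. This proves (iii).

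For (iv) we combine the Gaussian linearization of [25] with the selection bound of [26]. Let $\|A\|\le1$, and let $G$ be an independent standard Gaussian vector. By (A.5),
$$E\,e^{\|A\xi\|^2}=E\,e^{\sqrt2\langle G,A\xi\rangle}\le E\,e^{\|A^TG\|^2/4}=\det(I-AA^T/2)^{-1/2}\le e^{\mathrm{tr}(AA^T)/2}.$$
For a fixed value $z$ of $s$, take $A=v\,\Pi_z(I-\Pi)(I-W\Gamma)$. Then $A\xi=v\,\Pi_zR$. Since $\|I-W\Gamma\|\le1/v$, we obtain $E\,e^{X_z}\le1$ for
$$X_z=v^2\|\Pi_zR\|^2-\tfrac12\mathrm{tr}(\Pi_z(I-\Pi)).$$
Let $q$ be the probability function of $s$. Jensen's inequality gives
$$\exp(EX_s-\mathcal H(s))\le E[q(s)e^{X_s}]\le\sum_zq(z)E\,e^{X_z}\le1 .\qquad∎$$

The next lemma uses the following theorem [22, Theorem 1.7], which is essentially due to [23].

> There are absolute constants $A_0,B_0>0$ with this property. Suppose that finitely many vectors $o_l\in\mathbb R^d$ of norm at most $1$ satisfy $\sum_lo_lo_l^T=MI$ with $M>1$. Then they can be partitioned into groups, each of which satisfies $A_0I\preceq\sum o_lo_l^T\preceq B_0I$.

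**Lemma 4.** *Let $U\subset\mathbb R^n$ be a nonzero subspace, and let $\alpha_i,\gamma_i\ge0$. There are weights $\omega_i\ge0$ such that, with an absolute constant $C$,*
$$\|f\|^2\le\sum_i\omega_if_i^2\ \ (f\in U),\qquad \sum_i\omega_i\alpha_i\le C\sum_i\alpha_i,\qquad \sum_{\omega_i>0}\gamma_i\le C\sum_ih_i(U)\gamma_i .$$

*Proof.* Let $z_i$ be the rows of a matrix whose columns form an orthonormal basis of $U$. Then $\|z_i\|^2=h_i(U)$. Give weight zero to the zero rows, and choose $M>1$ with $Mh_i(U)\ge1$ for all other rows. Replace each such row by $k_i=\lceil Mh_i(U)\rceil\le2Mh_i(U)$ copies of $z_i\sqrt{M/k_i}$. The quoted theorem partitions these copies, and the number of groups is at least $M/B_0$.

Choose a group uniformly at random. If it contains $k_i'$ copies of row $i$, put $\omega_i=Mk_i'/(A_0k_i)$. The first inequality then always holds. The mean of $\omega_i$ is at most $B_0/A_0$, and $\omega_i>0$ with probability at most $2B_0h_i(U)$. By Markov's inequality, for a suitable $C$ each of the other two inequalities fails with probability at most $1/3$. ∎

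For a vector $f$, let $s_\lambda(f)$ be the vector with coordinates $\mathrm{sign}(f_i)1\{|f_i|>\lambda\}$.

**Lemma 5.** *Let $g$ be a function of $Y$ with values in $V$. Let $T\ge\max\{\kappa,EN(g)\}$ and $\rho=\sqrt{\kappa/T}$. There is a function $f$ of $Y$, with values in $\mathbb R^n$, such that*
$$E\|g-f\|^2\le CT\qquad\text{and}\qquad \mathcal H(s_\lambda(f))\le CT\rho\log(e/\rho)\quad\text{for all }\lambda>0 .$$

*Proof.* Put $\pi_i=E\min(g_i^2,1)$ and $\gamma_i=\pi_i\log(e/\pi_i)$, with $\gamma_i=0$ if $\pi_i=0$. For $j\ge0$ let
$$S_j=\{i:\pi_i\le4^{-j}\},\qquad I_j=S_j\setminus S_{j+1}.$$
Since $\sum_i\pi_i\le T$, we have $|S_j^c|\le4^jT$ and $|I_j|\le4^{j+1}T$. Where $\pi_i=0$ we have $g_i=0$, and we set $f_i=0$. We now construct $f$ on a nonempty $I_j$.

*Step 1: leverages.* Let $h_i'=h_i(1_{S_j}V)$. For $i\in S_j$ we have $h_i'\ge h_i$. Also $\sum_ih_i'\le\dim V=\sum_ih_i$. Therefore
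$$\sum_{i\in S_j}(h_i'-h_i)\le\sum_{i\notin S_j}h_i\le\sqrt{\kappa\,4^jT}=2^jT\rho .$$
On $S_j$ we have $\gamma_i\le C(j+1)4^{-j}$ and $\gamma_i^2\le C(j+1)^24^{-j}\pi_i$. By the Cauchy–Schwarz inequality,
$$\sum_{i\in S_j}h_i'\gamma_i\le\Big(\kappa\sum_{i\in S_j}\gamma_i^2\Big)^{1/2}+2^jT\rho\max_{i\in S_j}\gamma_i\le C(j+1)2^{-j}T\rho .$$
Let $\Omega$ be the diagonal matrix with entries $1$ on $I_j$, $1/(j+1)$ on $S_{j+1}$ and $0$ elsewhere. Put $U=\Omega V$. The definition of leverage gives $h_i(U)\le(j+1)^2h_i'$. Apply Lemma 4 with $\alpha_i=\Omega_{ii}^2\pi_i$. We obtain nonrandom weights with
$$\sum_i\omega_i\Omega_{ii}^2\pi_i\le C\Big(\sum_{i\in I_j}\pi_i+\frac T{(j+1)^2}\Big),\qquad \sum_{\omega_i>0}\gamma_i\le C(j+1)^32^{-j}T\rho . \tag{A.6}$$

*Step 2: approximation.* For $z\in\mathbb R^n$, let $\mathcal Lz$ be the least squares fit of $z$ in $U$ with weights $\omega_i$. It is unique, because the weighted form is positive definite on $U$. The map $\mathcal L$ is linear, fixes $U$ and uses only the coordinates with $\omega_i>0$. Moreover,
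$$\|\mathcal Lz\|^2\le\sum_i\omega_i(\mathcal Lz)_i^2\le\sum_i\omega_iz_i^2 .$$
Let $J=\{i:\omega_i>0,\ |g_i|>1\}$. On $I_j$, define $f$ to agree with $\mathcal L(\Omega1_Jg)$. Since $\Omega g-\mathcal L(\Omega1_Jg)=\mathcal L(\Omega1_{J^c}g)$, we get
$$\sum_{i\in I_j}(g_i-f_i)^2\le\sum_i\omega_i\Omega_{ii}^2\min(g_i^2,1).$$
Take expectations, use (A.6) and sum over $j$. This gives $E\|g-f\|^2\le CT$.

*Step 3: entropy.* The event $|g_i|>1$ has probability at most $\pi_i$, so its indicator has entropy at most $\gamma_i$. Hence both $\mathcal H(J)$ and $E|J|$ are at most $\sum_{\omega_i>0}\gamma_i$.

Given $J$, the restriction of $f$ to $I_j$ lies in a fixed linear space of dimension at most $|J|$. As $f$ ranges over such a space, the sets $\{i:f_i>\lambda\}$ form a class of VC dimension at most $|J|$ [27]. By Sauer's lemma [28], for every $x\in(0,1]$ their number is at most
$$\sum_{l\le|J|}\binom{|I_j|}l\le x^{-|J|}e^{x|I_j|}.$$
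The same holds for the sets $\{i:f_i<-\lambda\}$. Take $x=8^{-j}\rho$. By (A.6), the restriction of $s_\lambda(f)$ to $I_j$ has entropy at most
$$\mathcal H(J)+2E|J|\log(8^j/\rho)+8\cdot2^{-j}T\rho\le C(j+1)^42^{-j}T\rho\log(e/\rho).$$
Entropy is subadditive, and summing over $j$ completes the proof. ∎

The residual $R$ is orthogonal to every vector of $V$. The next lemma shows that its correlation with such a vector stays small after clipping, even if the vector depends on the data.

**Lemma 6.** *In the setting of Lemma 5, there is a nonrandom $\lambda\in[\rho^{-1/5},2\rho^{-1/5}]$ such that $\bar g=([g_i]_\lambda)_i$ satisfies $E\langle\bar g,R\rangle\le CT\rho^{1/5}$.*

*Proof.* Take $f$ from Lemma 5. Put $s=s_\lambda(f)$, $S=\{i:s_i=0\}$ and $\tilde g=\lambda s+1_Sg$.

We have $|\tilde g_i-\bar g_i|\le|g_i-f_i|$. Indeed, $\tilde g_i=[f_i]_\lambda$ off $S$, while on $S$ the left side is the distance from $g_i$ to an interval containing $f_i$. Furthermore, $\tilde g_i=\bar g_i$ unless $\lambda$ or $-\lambda$ lies between $f_i$ and $g_i$. The set of such $\lambda>0$ has measure $|g_i-f_i|$. Averaging over $[\rho^{-1/5},2\rho^{-1/5}]$, we find a $\lambda$ with
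$$E\sum_i|\tilde g_i-\bar g_i|\le\rho^{1/5}E\|g-f\|^2\le CT\rho^{1/5}.$$
Since $|R_i|\le2+\delta_i^2$, the Cauchy–Schwarz inequality and Lemma 3(ii) give
$$E\langle\bar g-\tilde g,R\rangle\le CT\rho^{1/5}+C\sqrt{T\kappa}\le CT\rho^{1/5}.$$

The vector $\tilde g$ lies in the subspace $\mathbb Rs+1_SV$, which is determined by $s$ and has dimension at most $\dim V+1$. Let $\Pi_s$ project onto it. For $z\in V$ this subspace contains $1_Sz$, so $\|\Pi_sz\|\ge\|1_Sz\|$. Summing the squares over an orthonormal basis of $V$ gives $\mathrm{tr}(\Pi_s\Pi)\ge\sum_{i\in S}h_i$. Therefore
$$\mathrm{tr}(\Pi_s(I-\Pi))\le1+\sum_{i\notin S}h_i\le1+\sqrt{\kappa|S^c|}.$$
If $i\notin S$, then $|g_i|>1/2$ or $|g_i-f_i|>1/2$. Hence $E|S^c|\le4EN(g)+4E\|g-f\|^2\le CT$. Since $1\le\kappa\le T\rho$, Lemmas 3(iv) and 5 give
$$E\|\Pi_sR\|^2\le CT\rho\log(e/\rho)\le CT\rho^{4/5}.$$
Finally, $E\|\tilde g\|^2\le2\lambda^2EN(g)+2E\|g-f\|^2\le CT\rho^{-2/5}$. By the Cauchy–Schwarz inequality, $E\langle\tilde g,R\rangle=E\langle\tilde g,\Pi_sR\rangle\le CT\rho^{1/5}$. ∎

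**Lemma 7.** *Let $\zeta$ be a function of $Y$ with values in $V$, and suppose that $\mathcal U(\zeta)\le t$ on $\mathcal E$. Put $g=\zeta-\eta-\delta$ and $F=E\Phi(g)$. Then*
$$F\le\log\frac1{P(\mathcal E)}+\sqrt{bFt}+C(F+t+\kappa)^{9/10}\kappa^{1/10}.$$

*Proof.* Put $T=(4/v)(F+t+\kappa)$ and $\rho=\sqrt{\kappa/T}$. By Lemma 1(i), $EN(g)\le T$. Write $\mu_i=\min(g_i^2,1)\le1$. Lemma 3(ii) and Hölder's inequality give
$$E\sum_i\delta_i^4\le CT\rho^2,\qquad E\sum_i\delta_i^2\sqrt{\mu_i}\le CT\rho,\qquad E\sum_i|\delta_i|\mu_i\le CT\rho^{1/2}.$$
Take $\lambda$ from Lemma 6. Sum (A.2) over $i$, take expectations and apply Lemma 3(i). This gives
$$E\langle g,\sigma(\zeta)-Y\rangle\ge F-\log\frac1{P(\mathcal E)}-CT\rho^{1/5}.$$
On the other hand, $g\in V$ and $\mathcal U(\zeta)\le t$. By (A.3) and $t\le T$,
$$E\langle g,\sigma(\zeta)-Y\rangle\le\sqrt{tE\|g\|_\zeta^2}\le\sqrt{t(bF+CT\rho^{1/2})}\le\sqrt{bFt}+CT\rho^{1/4}.$$
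Since $T\rho^{1/4}\le T\rho^{1/5}=T^{9/10}\kappa^{1/10}$, the two bounds give the claim. ∎

### A.2. Proof of Theorem 1

The bound is continuous in $t$, and $u\ge\inf_{V_0}\mathcal U$. So it suffices to bound the probability of $\mathcal E=\{\inf_{V_0}\mathcal U<t\}$, which we may assume nonempty. We may also assume that $bt\le D$ and that $\varepsilon=(\kappa/D)^{1/10}$ is below a small constant. Otherwise the asserted bound is at least $1$ for large $C$.

For each outcome in $\mathcal E$, choose $\zeta\in V_0$ with $\mathcal U(\zeta)\le t$. Define $g$ and $F$ as in Lemma 7. Let $\delta_0$ be the orthogonal projection of $\delta$ onto $V_0$. Then $\zeta-\delta_0\in V_0$, and Lemma 1(iii) gives
$$\sqrt D\le\sqrt{\Phi(\zeta-\delta_0-\eta)}\le\sqrt{\Phi(g)}+C\|\delta-\delta_0\| .$$
Taking expectations and using Lemma 3(iii), we get $\sqrt D\le\sqrt F+C\sqrt\kappa$. Hence $F\ge(1-C\varepsilon)D\ge D/2$, and in particular $t+\kappa\le CF$. Lemma 7 now gives
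$$\log\frac1{P(\mathcal E)}\ge F\Big[1-\sqrt{bt/F}-C(\kappa/F)^{1/10}\Big]\ge F\Big[1-\sqrt{bt/D}-C\varepsilon\Big].$$
If the last bracket is not positive, the theorem is trivial. Otherwise we use $F\ge(1-C\varepsilon)D$ once more and obtain $\log(1/P(\mathcal E))\ge D-\sqrt{bDt}-C\varepsilon D$. ∎

### A.3. Proof of Theorem 2

(a) Fix $\zeta\in V_0$ and write $\Phi=\Phi(\zeta-\eta)$. Under $Q_\zeta$, the variable $\log(dQ_\zeta/dP)$ has mean $\Phi$. Its variance is $\|\zeta-\eta\|_\zeta^2$, which is at most $b\Phi$ by Lemma 1(ii). By Chebyshev's inequality it exceeds $\Phi+2\sqrt{b\Phi}$ with probability at most $1/4$. Hence
$$Q_\zeta(\mathcal A)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal A)\ge\tfrac14\exp(-\Phi-2\sqrt{b\Phi}). \tag{A.7}$$
Now let $\Phi$ decrease to $D$.

(b) In this part the constants may also depend on a lower bound for $v^*$. Put $Q=Q_{\zeta^*}$. By (A.7), it suffices to prove that $Q(u\le C\kappa)\ge1/2$.

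Define $\mathcal U_0$ in the same way as $\mathcal U$, with $V_0$ in place of $V$. We first check that $\inf_{V_0}\mathcal U_0=0$ for every outcome. For $x\ge0$, the vector $Y^x=(1-e^{-x})Y+e^{-x}\mathbf 1/2$ lies in the open unit cube. The log-likelihood with response $Y^x$ is therefore strictly concave and tends to $-\infty$ at infinity. So it has a unique maximizer $\zeta^x$ in $V_0$, which is smooth in $x$ by the implicit function theorem. Differentiating the relation $\sigma(\zeta^x)-Y^x\perp V_0$ gives
$$\sum_i\sigma'(\zeta_i^x)\dot\zeta_i^xf_i=\langle f,Y-\sigma(\zeta^x)\rangle\qquad(f\in V_0).$$
It follows that the log-likelihood of $Y$ at $\zeta^x$ has derivative $\mathcal U_0(\zeta^x)$ in $x$. The log-likelihood is bounded above, so the infimum of this derivative is zero.

We can thus choose $\zeta\in V_0$ with $\mathcal U_0(\zeta)\le1$, taking $\zeta=\hat\zeta$ when it exists. Then $u\le\mathcal U(\zeta)$.

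Apply Lemma 7 with $(V_0,\zeta^*,Q)$ in place of $(V,\eta,P)$, with $t=1$ and with $\mathcal E$ the whole sample space. This is allowed because $h_i(V_0)\le h_i$. The lemma forces $F\le C\kappa$. By Lemmas 1(i) and 3(ii), we obtain a decomposition
$$\zeta=\zeta^*+\delta+g,\qquad \delta\in V_0,\qquad E_Q\Big[N(g)+\sum_i\delta_i^4\Big]\le C\kappa .$$
The vector $g^*=\zeta^*-\eta$ has bounded coordinates, so $\|g^*\|^2\le CN(g^*)\le CD$. By the Markov and Chebyshev inequalities, with $Q$-probability at least $1/2$,
$$N(g)+\sum_i\delta_i^4\le C\kappa,\qquad |\langle g^*,Y-\sigma(\zeta^*)\rangle|\le C\sqrt D .$$

We work on this event. Since $\zeta^*$ minimizes $\Phi(\cdot-\eta)$ over $V_0$, we have $\sum_ig_i^*\sigma'(\zeta_i^*)\delta_i=0$. Also
$$|\sigma(\zeta_i)-\sigma(\zeta_i^*)-\sigma'(\zeta_i^*)\delta_i|\le\min(|g_i|,1)+\delta_i^2 .$$
The Cauchy–Schwarz inequality therefore gives $|\langle g^*,Y-\sigma(\zeta)\rangle|\le C\sqrt{D\kappa}$.

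Let $f=g^*+f_0$ with $f_0\in V_0$. Then $\Phi(f)\ge D$, so $N(f)\ge cD$. All but $C\kappa$ coordinates satisfy $|g_i|\le1$ and $|\delta_i|\le1$, and on these coordinates $\sigma'(\zeta_i)\ge c$. If $C_*$ is large enough, it follows that $\|f\|_\zeta^2\ge c(N(f)-C\kappa)\ge cD$. Using $\mathcal U_0(\zeta)\le1$, we get
$$|\langle f,Y-\sigma(\zeta)\rangle|\le C\sqrt{D\kappa}+\|f_0\|_\zeta\le C\sqrt{D\kappa}+\|f\|_\zeta+\|g^*\|\le C\sqrt\kappa\,\|f\|_\zeta .$$
Since $r=1$, every vector of $V$ either lies in $V_0$ or is a multiple of such an $f$. Thus $\mathcal U(\zeta)\le C\kappa$. ∎

### A.4. Proof of Theorem 3

All constants in this proof are absolute.

*The design.* Index the rows and columns of an $m\times m$ matrix $G$ by the nonzero elements of $\mathbb F_2^l$. Let its entries be their inner products modulo $2$. Then
$$G^TG=\tfrac{m+1}4(I+\mathbf 1\mathbf 1^T),\qquad G\mathbf 1=\tfrac{m+1}2\mathbf 1 .$$
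For each row $G_q$, form a block of three cells. The cells consist of $\nu$ copies of the rows
$$(G_q,0,0),\qquad(0,G_q,0),\qquad(G_q,G_q,1),$$
where the last coordinate is the feature. For $\theta=(\beta,\beta',a)$, the three linear predictors are $z$, $z'$ and $z+z'+a$, with $z=(G\beta)_q$ and $z'=(G\beta')_q$. The sum of their squares is at least $c(z^2+z'^2+a^2)$. Summing over the blocks shows that $\Lambda=\lambda_{\min}(\mathbf Z^T\mathbf Z/n)\ge c$. Hence $h_i\le CK/n$ and
$$K^2/n\le\kappa\le1+CK^2/n\le Cm/\nu .$$

Take $\beta=\beta'=\frac{2\log2}{m+1}\mathbf 1$ and $a=\alpha/\nu$ with $|\alpha|\le1$. Every block then has cell probabilities $2/3$, $2/3$ and $\sigma(\log4+a)$, so $v\ge c$.

*The fit in one block.* Since $G$ is invertible, the null fit separates over the blocks. Let $\bar y_1,\bar y_2,\bar y_3$ be the cell frequencies in a block. The likelihood equations say that the fitted probabilities are $\bar y_1+\tau$, $\bar y_2+\tau$ and $\bar y_3-\tau$, where
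$$\mathrm{logit}(\bar y_3-\tau)=\mathrm{logit}(\bar y_1+\tau)+\mathrm{logit}(\bar y_2+\tau).$$
By the implicit function theorem, this defines a smooth function $\tau(\bar y)$ on a small closed cube $\mathcal N$ centred at $p^0=(2/3,2/3,4/5)$. Set $\tau=0$ outside $\mathcal N$. With $\epsilon=\bar y-p^0$, Taylor expansion gives $\tau=\tau_1+\tau_2+O(\|\epsilon\|^3)$, where
$$\tau_1=\frac{25\epsilon_3-18\epsilon_1-18\epsilon_2}{61},$$
$$\tau_2=\frac2{61}\Big[\frac{375}{16}(\epsilon_3-\tau_1)^2-\frac{27}4(\epsilon_1+\tau_1)^2-\frac{27}4(\epsilon_2+\tau_1)^2\Big].$$
The remainder bound also holds outside $\mathcal N$, since $\|\epsilon\|$ is bounded below there.

Let $E$ now denote expectation under $P$. As $\nu\to\infty$, uniformly in $|\alpha|\le1$, we have $E\|\epsilon\|^3=O(\nu^{-3/2})$ and
$$\nu E\tau_1\to\frac{4\alpha}{61},\qquad \nu E(\epsilon_3-\tau_1)^2\to\frac{144}{1525},\qquad \nu E(\epsilon_i+\tau_1)^2\to\frac{86}{549}\quad(i=1,2).$$
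Consequently,
$$\nu E\tau\to\frac{4\alpha}{61}+\frac2{61}\cdot\frac{135-129}{61}=\frac4{61}\Big(\alpha+\frac3{61}\Big).$$
The mean $E\tau$ is continuous in $\alpha$. So for all large $\nu$ there is an $\alpha\in[-1,-1/61]$ with $E\tau=0$. We fix this value. Then $|a|$ is of order $1/\nu$, which is the order of $K/n$.

*The statistic.* By Hoeffding's inequality, all blocks have $\bar y\in\mathcal N$ with probability at least $1-6me^{-c\nu}\ge7/8$. On this event $\hat\zeta$ exists and $\min_i\sigma'(\hat\zeta_i)\ge c$, so the information matrix is at least $cnI$. The only possibly nonzero coordinate of the gradient is $\nu\sum_q\tau^{(q)}$, where $\tau^{(q)}$ belongs to block $q$. Therefore
$$u\le\frac Cn\Big(\nu\sum_q\tau^{(q)}\Big)^2 .$$
The $\tau^{(q)}$ are independent and centred, with second moment at most $C/\nu$. So the right side has bounded expectation, and Markov's inequality gives $P(u\le C)\ge3/4$.

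*The divergence.* For $g\in V_0-\eta$, the values of $g$ on the three cells of a block satisfy $g_1+g_2-g_3=a$. One of them has absolute value at least $|a|/3$. Lemma 1(i) gives $D\ge cm\nu a^2\ge cm/\nu\ge c\kappa$. ∎

### A.5. Proofs of Proposition 1 and Corollary 1

For $f=\mathbf Z\vartheta$ we have $\|f\|_\eta^2\ge nv\Lambda\|\vartheta\|^2$ and $\|f\|_\infty^2\le(K+L^2)\|\vartheta\|^2$. Hence
$$\|f\|_\infty\le\|f\|_\eta/\sqrt\Delta\qquad(f\in V). \tag{A.8}$$
Let $\zeta\in V_0$ and $g=\zeta-\eta$. The last coefficient of $g$ is $-a$, so $M=\|g\|_\eta/\sqrt\Delta\ge1$. By (A.8), $\|g\|_\infty\le M$. Lemma 1(i) gives
$$\Phi(g)\ge\Phi(g/M)\ge\|g/M\|_\eta^2/4=\Delta/4 .$$
This proves $D\ge\Delta/4$.

By (A.1) and the inequality $1-e^{-z}\ge z/(1+z)$ for $z\ge0$,
$$g_i(\sigma(\zeta_i)-p_i)\ge\max\{w_i,\sigma'(\zeta_i)\}\frac{g_i^2}{1+|g_i|}.$$
Thus $J=\langle g,\sigma(\zeta)-p\rangle$ satisfies $J\ge M\Delta/2$ and $\|g\|_\zeta^2\le2MJ$.

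Consider the event on which $\langle f,Y-p\rangle\le\sqrt\Delta\,\|f\|_\eta/4$ for all $f\in V$. On it $\langle g,Y-p\rangle\le M\Delta/4\le J/2$. So for every $\zeta\in V_0$,
$$\mathcal U(\zeta)\ge\frac{(J/2)^2}{2MJ}\ge\frac\Delta{16}.$$

The unit sphere of $(V,\|\cdot\|_\eta)$ has a $1/2$-net with at most $5^K$ points. If the event fails, then $\langle f,Y-p\rangle>\sqrt\Delta/8$ for some $f$ in the net. For fixed $f$ this sum has variance $1$, and by (A.8) its terms are bounded by $\Delta^{-1/2}$. Bernstein's inequality bounds the probability for each $f$ by
$$\exp\Big(-\frac{\Delta/64}{2(1+1/24)}\Big)\le e^{-\Delta/134}.$$
A union bound proves Proposition 1.

For Corollary 1, note that $h_i\le(K+L^2)/(n\Lambda)$ and $\sum_ih_i=K$. So $\kappa\le C(1+K^2/n)$, while $D\ge\Delta/4\ge cna_*^2$. Therefore
$$\frac\kappa D\le C\Big(\frac1{na_*^2}+\frac{K^2}{n^2a_*^2}\Big).$$
If the constant in the assumption on $n$ is large enough, the last term in the exponent of Theorem 1 is at most $D/4$. Taking $t=D/(4b)$ gives $P(u\le D/(4b))\le e^{-D/4}$, and the corollary follows. ∎
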